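# An exact oscillation threshold for the identifiability of population size histories from the sample frequency spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected sample frequency spectrum (SFS) does not determine an arbitrary population size history, even if it is known for every sample size. Bhaskar and Song proved that it does separate histories that cross finitely often, and hence identifies common models with finitely many pieces. We determine how far this hypothesis can be relaxed under Kingman's coalescent. Take two locally bounded histories with the same finite mean pairwise coalescence time, measure time by the cumulative coalescence rate, and let $\sigma(\varepsilon)$ count their crossings older than $\varepsilon$. If their expected spectra agree for every sample size and
$$\limsup_{\varepsilon\downarrow0}\,[\sigma(\varepsilon)-\pi/\varepsilon]<-7/8,$$
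then the histories coincide. Neither $\pi$ nor $-7/8$ can be increased. This extends identifiability to models with infinitely many pieces, provided the pieces accumulate slowly enough at the present. For the folded SFS, the sharp leading term is $\pi/(4\varepsilon)$. We also give two finite-sample results. Bounded histories with $\sigma(\varepsilon)\le a/\varepsilon$, $a<\pi$, and the same SFS at sample size $n$ are exponentially close in $n$ away from the present. For almost every model with $K$ exponential or generalized-exponential pieces, the sufficient sample sizes $4K-1$ and $6K-2$ can be replaced by $3K+1$ and $4K+1$.

## 1. Introduction

The sample frequency spectrum records, for $n$ homologous sequences, the proportion of polymorphic sites at which the mutant allele appears $1,\dots,n-1$ times. Many methods estimate past population sizes by fitting its expectation. Such an estimate is meaningful only within a class of histories that the expected SFS can tell apart.

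Two results frame this question. Myers, Fefferman and Patterson [8] constructed distinct histories with the same expected SFS for all $n$. Their histories cross infinitely often near the present. Bhaskar and Song [2] showed that histories with at most $n-2$ crossings, after a change of time scale, are separated by a sample of size $n$. They deduced that models with at most $K$ pieces from a family $\mathcal F$ are identifiable up to scale when
$$(2K-1)\,(1+\mathscr S(\mathcal F))\le n-1,\tag{1}$$
where $\mathscr S(\mathcal F)$ bounds the number of crossings of two members of $\mathcal F$.

Spence, Kamm and Song [12] carried this theorem over to coalescents with multiple mergers, again with finitely many crossings. Rosen et al. [9] and Rosen, Scholten and Vinzant [10] bounded the number of constant pieces needed to reproduce any SFS of a given sample size. Terhorst and Song [13] and Baharian and Gravel [1] studied the limits imposed by finite data. We know of no earlier sign change criterion for the SFS that allows infinitely many crossings.

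In this paper, we locate the boundary between the results of [2] and [8] for locally bounded histories. If the expected SFS is known for all $n$, the critical number of crossings older than $\varepsilon$ is $\pi/\varepsilon-7/8$ (Theorem 3). As a consequence, (1) remains sufficient when $K$ is replaced by the number of pieces older than $\varepsilon$, and $n-1$ by $\pi/\varepsilon$, for all small $\varepsilon$ (Theorem 4). The change points are unknown and need not be regularly spaced. For constant pieces, allowing two more pieces destroys identifiability (Theorem 6). We also obtain an exponential error bound for finite samples strictly below the threshold (Theorem 7), smaller sample sizes than (1) for almost every model in two standard families (Theorem 8), and the leading term of the threshold for the folded SFS (Theorem 9).

The main proof starts from the classical device of integrating a function against a test function with the same sign changes. An exponential sum can match only finitely many of them, so it must also be small near the present, where the others lie. We build such a sum in two stages. A fractional derivative of a Jacobi theta function supplies a reference function with known zeros. A determinant inequality then lets us move those zeros to the required places at bounded cost. Comparison arguments of this type are standard for Descartes systems [3, 11], and we use a Remez-type inequality from [4]. Our rule of signs is analogous to the theorem of Eremenko and Novikov [7] that a spectral gap forces a positive density of sign changes, although that theorem is not used here.

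Section 2 states the results, Section 3 proves them, and Section 4 lists some remaining questions.

## 2. Main results

### 2.1. Model and notation

We work with Kingman's coalescent and neutral infinite-sites mutation. A *history* is a measurable, locally bounded function $\eta:[0,\infty)\to(0,\infty)$, with $1/\eta$ locally integrable, under which two lineages have finite mean coalescence time. Each pair of lineages merges at rate $1/\eta(t)$. Functions that agree almost everywhere are identified. Put
$$R_\eta(t)=\int_0^t\frac{dx}{\eta(x)},\qquad \widetilde\eta=\eta\circ R_\eta^{-1},\qquad \lambda_m=\binom m2 .$$
The mean time to the first coalescence among $m\ge2$ lineages is
$$c_m=\int_0^\infty\widetilde\eta(\tau)e^{-\lambda_m\tau}\,d\tau .$$
Since $R_\eta^{-1}(\tau)=\int_0^\tau\widetilde\eta$, the function $\widetilde\eta$ determines $\eta$. Every measurable function bounded away from $0$ and $\infty$ arises as some $\widetilde\eta$.

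Replacing $\eta(t)$ by $\rho\,\eta(t/\rho)$, with $\rho>0$, multiplies $\widetilde\eta$ by $\rho$ and leaves the SFS unchanged. Histories related in this way are *equivalent*, written $\eta_1\sim\eta_2$. We set $\widehat\eta=\widetilde\eta/c_2$, so that $\eta_1\sim\eta_2$ exactly when $\widehat\eta_1=\widehat\eta_2$.

The following reduction is contained in [2], Lemma 1 and the proof of Theorem 12. The *folded* SFS pools the mutant counts $b$ and $n-b$.

**Lemma 1** (Bhaskar and Song). *Two histories have the same expected SFS for sample size $n$ if and only if*
$$\int_0^\infty(\widehat\eta_1-\widehat\eta_2)(\tau)\,e^{-\lambda_m\tau}\,d\tau=0$$
*for $2\le m\le n$. They have the same expected folded SFS if and only if this holds for the even $m$ in that range.*

### 2.2. Sign changes and models with infinitely many pieces

**Definition 1** (Sign changes older than $\varepsilon$). A measurable function $f$ *has one sign* on an interval if $f\ge0$ a.e. or $f\le0$ a.e. there. Its number of sign changes on an interval $I$ is the least $N$ such that $I$ can be cut into $N+1$ intervals on each of which $f$ has one sign. It is $\infty$ if there is no such $N$. For $I=(\varepsilon,\infty)$ we denote it by $\sigma(f;\varepsilon)$.

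We choose the *sign change points* greedily: $\tau_0=\infty$, and $\tau_{k+1}$ is the smallest $t\ge0$ such that $f$ has one sign on $(t,\tau_k)$. If $N=\sigma(f;\varepsilon)<\infty$, comparison with a minimal partition gives
$$\tau_0>\dots>\tau_N>\varepsilon\ge\tau_{N+1},$$
and the signs of $f$ on the successive intervals alternate.

**Definition 2** (Piecewise models). Let $\mathcal F$ be a family of positive continuous functions, closed under $f(t)\mapsto\rho f(t/\rho)$. A history is *piecewise over $\mathcal F$* if it has change points $t_1>t_2>\cdots$, finite in number or tending to $0$, and on each resulting interval it is a member of $\mathcal F$ started at the left endpoint. Let $K_\eta(\varepsilon)$ be the number of pieces of $\widetilde\eta$ that meet $(\varepsilon,\infty)$. Let $\mathcal M_K(\mathcal F)$ be the class of such histories with at most $K$ pieces in all.

As in [2], the *sign change complexity* $\mathscr S(\mathcal F)$ is the supremum of the number of sign changes of $\widetilde f_1(\tau-a_1)-\widetilde f_2(\tau-a_2)$ on its domain, over $f_i\in\mathcal F$ and $a_i\ge0$. Write $\mathcal F_c$, $\mathcal F_e$ and $\mathcal F_g$ for the constant, exponential and generalized-exponential families. The last consists of solutions of $f'=\beta f^\gamma$ with $\gamma\ge0$. The proofs of Corollaries 7–9 of [2] give
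$$\mathscr S(\mathcal F_c)=0,\qquad \mathscr S(\mathcal F_e)\le1,\qquad \mathscr S(\mathcal F_g)\le2 .\tag{2}$$

### 2.3. Identifiability results

The rule of signs in [2], Theorem 4, says that the Laplace transform of a nonzero piecewise continuous function has no more real zeros than the function has sign changes. When both numbers are infinite, we have the following replacement.

**Theorem 2** (Rule of signs for infinitely many zeros). *Let $0<\mu_1<\mu_2<\cdots$ satisfy $\mu_l\le\lambda_{l+1}$ and $\sum_l1/\mu_l<\infty$. Let $f$ be a real measurable function on $(0,\infty)$, bounded near $0$, with $\int_0^\infty|f|e^{-\mu_1\tau}d\tau<\infty$. If $\int_0^\infty fe^{-\mu_l\tau}d\tau=0$ for all $l\ge1$, then either $f=0$ a.e. or*
$$\limsup_{\varepsilon\downarrow0}\Big[\sigma(f;\varepsilon)-\frac\pi\varepsilon\Big]\ge-\frac78 .$$

For the coalescent rates, this bound is exact.

**Theorem 3** (The oscillation threshold).

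(a) *If two histories have the same expected SFS for every sample size and*
$$\limsup_{\varepsilon\downarrow0}\Big[\sigma(\widehat\eta_1-\widehat\eta_2;\varepsilon)-\frac\pi\varepsilon\Big]<-\frac78,$$
*then $\eta_1\sim\eta_2$.*

(b) *For every $\kappa<7/8$, there is a nonconstant history $\eta_1$, bounded away from $0$ and $\infty$, that has the same expected SFS as $\eta_2\equiv1$ for every sample size and for which this upper limit is at most $-\kappa$.*

Part (a) gives the following extension of (1).

**Theorem 4.** *Suppose $\mathscr S(\mathcal F)<\infty$. Consider the histories that are piecewise over $\mathcal F$ and satisfy*
$$(2K_\eta(\varepsilon)-1)\,(1+\mathscr S(\mathcal F))\le\pi/\varepsilon\quad\text{for all sufficiently small }\varepsilon.\tag{3}$$
*Any two inequivalent histories in this class have different expected spectra for some sample size.*

**Corollary 5.** *The conclusion of Theorem 4 holds for piecewise-constant, piecewise-exponential and piecewise-generalized-exponential histories if, for all sufficiently small $\varepsilon$, $K_\eta(\varepsilon)$ is at most, respectively,*
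$$\frac{\pi}{2\varepsilon}+\frac12,\qquad\frac{\pi}{4\varepsilon}+\frac12,\qquad\frac{\pi}{6\varepsilon}+\frac12 .$$

The first of these bounds is optimal to within two pieces.

**Theorem 6.** *There are two inequivalent piecewise-constant histories, bounded away from $0$ and $\infty$, that have the same expected SFS for every sample size and satisfy $K_{\eta_i}(\varepsilon)<\pi/(2\varepsilon)+7/4$ for all $\varepsilon>0$.*

### 2.4. Finite samples

Each class in Corollary 5 contains $\mathcal M_K(\mathcal F_c)$ for every $K$, so no single sample size identifies it exactly. Strictly below the threshold, however, the remaining ambiguity is exponentially small.

**Theorem 7.** *Let $0<a<\pi$ and $\varepsilon_0,\delta>0$. There are positive constants $L=L(a)$ and $C,c$, the latter two depending only on $a,\varepsilon_0,\delta$, with the following property. Suppose that $\widehat\eta_1,\widehat\eta_2\le M$, that the two histories have the same expected SFS for sample size $n$, and that*
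$$\sigma(\widehat\eta_1-\widehat\eta_2;\varepsilon)\le a/\varepsilon\qquad\text{for }L/n\le\varepsilon\le\varepsilon_0 .$$
*Then*
$$\int_\delta^\infty|\widehat\eta_1-\widehat\eta_2|\,e^{-\tau}\,d\tau\le CMe^{-cn}.$$

Crossings more recent than $L/n$ are unrestricted. Lemma 10 below shows that the theorem fails for $a=\pi$.

For finitely many constant pieces, (1) cannot be improved [2]. For the other two families it can, outside a null set of models. By the formulas in [2], a time-rescaled piece from $\mathcal F_g$ is either $Ae^{B\tau}$ or
$$(A+B\tau)^{-1/\gamma},\qquad B\ne0,\ \gamma>0.\tag{4}$$
A piece from $\mathcal F_e$ is constant or has the form (4) with $\gamma=1$. Put $p=2$ for $\mathcal F_e$ and $p=3$ for $\mathcal F_g$. Call a model in $\mathcal M_K(\mathcal F)$ *regular* if it has $K$ pieces of the form (4) and jumps at every change point. Regular models have $(p+1)K-1$ parameters, counting the rescaled change points. All other models have fewer.

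**Theorem 8.** *Let $\mathcal F=\mathcal F_e$ and $n\ge3K+1$, or $\mathcal F=\mathcal F_g$ and $n\ge4K+1$. For all regular $\eta$ outside a Lebesgue null set of parameters, every model in $\mathcal M_K(\mathcal F)$ with the same expected SFS for sample size $n$ is equivalent to $\eta$.*

These sample sizes are below the bounds $4K-1$ and $6K-2$ of [2] when $K\ge3$ and $K\ge2$, respectively. They provide just one more quantity $c_m$ than there are parameters.

### 2.5. Extension to the folded frequency spectrum

Folding roughly doubles the sufficient sample size in [2]. It divides the permissible rate of oscillation by four.

**Theorem 9.** *If two histories have the same expected folded SFS for every sample size and*
$$\limsup_{\varepsilon\downarrow0}\Big[\sigma(\widehat\eta_1-\widehat\eta_2;\varepsilon)-\frac\pi{4\varepsilon}\Big]<-\frac78,$$
*then $\eta_1\sim\eta_2$. Theorem 4 therefore holds for the folded SFS with $\pi/(4\varepsilon)$ on the right side of (3). Conversely, there are inequivalent histories with the same expected folded SFS for every sample size and $\sigma(\widehat\eta_1-\widehat\eta_2;\varepsilon)<\pi/(4\varepsilon)+5/4$ for all $\varepsilon>0$.*

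### 2.6. The counterexample of Myers, Fefferman and Patterson

The example in [8] is obtained by convolving $\exp(-1/\tau^2)$ with
$$\phi(\tau)=\tau^{-1/2}e^{-\tau/8}\cos(\pi^2/\tau).$$
Taking a primitive of $\phi$ instead gives an example less than one crossing above the threshold.

**Lemma 10.** *The function $g(\tau)=\int_0^\tau\phi$ is bounded and continuous, and $\int_0^\infty ge^{-\lambda_m\tau}d\tau=0$ for all $m\ge2$. The function $G(u)=g(\pi/u)$ has one simple zero in each interval $(k,k+\frac12)$, $k\ge1$, and no other positive zeros. In particular, $\sigma(g;\varepsilon)<\pi/\varepsilon$ for all $\varepsilon>0$.*

## 3. Proofs

Fix $(\mu_l)$ as in Theorem 2. Let $V_r$ be the span of $1,e^{-\mu_1\tau},\dots,e^{-\mu_r\tau}$, regarded as functions on $(-\infty,\infty]$. We use two known facts.

First, by Descartes' rule, the number of real zeros of a nonzero exponential sum, counted with multiplicity, is at most the number of sign changes of its coefficients ([3], Chapter 3). Thus a nonzero member of $V_r$ has at most $r$ zeros in $(-\infty,\infty]$, with $\infty$ counted once. For any set $Z$ of $r$ points there is a nonzero $P_Z\in V_r$ vanishing on $Z$, unique up to a factor. It has no other zeros and changes sign at each finite point of $Z$.

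Second, for each nondegenerate compact interval $J\subset(0,\infty)$ there is a constant $C_J$, independent of $r$, such that
$$|P(\infty)|\le C_J\max_J|P|\qquad(P\in V_r).\tag{5}$$
This holds because $\sum1/\mu_l<\infty$. It is a special case of the Remez-type inequality of Borwein and Erdélyi [4]. For intervals it goes back to Clarkson and Erdős [6] and to L. Schwartz.

We begin with two lemmas on moving zeros.

**Lemma 11.** *Let $Y$ consist of $r-1$ points of $(-\infty,\infty]$, and let $z,z',s,t$ be further points in one of the orders*

(i) $t<z'<z<s$, (ii) $t<s<z<z'$, (iii) $z<z'<t<s$.

*Then*
$$\left|\frac{P_{Y\cup\{z'\}}(t)}{P_{Y\cup\{z'\}}(s)}\right|\le\left|\frac{P_{Y\cup\{z\}}(t)}{P_{Y\cup\{z\}}(s)}\right| .$$
*If $z'<t<s$, the left side is also at most $|P_Y(t)/P_Y(s)|$, where $P_Y\in V_{r-1}$.*

*Proof.* Let $D(x,y)$ be the determinant whose rows are the values of $(1,e^{-\mu_1\tau},\dots,e^{-\mu_r\tau})$ at the points of $Y$, at $x$ and at $y$. We may take $P_{Y\cup\{x\}}=D(x,\cdot)$.

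This determinant is positive when its nodes are listed in decreasing order. Hence, for $x<y$ outside $Y$, the sign of $D(x,y)$ is a fixed sign times $\omega(x)\omega(y)$, where $\omega(x)=(-1)^{\#\{v\in Y:\,v>x\}}$.

For $x_1<x_2<x_3<x_4$ and $D_{ij}=D(x_i,x_j)$, the Plücker relation reads
$$D_{13}D_{24}=D_{12}D_{34}+D_{14}D_{23}.$$
The three products have the same sign, so the one on the left is largest in modulus. In each of (i)–(iii), the pairs $\{z,t\}$ and $\{z',s\}$ interlace. Therefore $|D(z',t)D(z,s)|\le|D(z,t)D(z',s)|$, which is the first claim.

For the second claim, let $z\to-\infty$ in (iii). Then $e^{\mu_rz}D(z,\cdot)$ tends to a nonzero multiple of $P_Y$. ∎

**Lemma 12.** *Let $0<2\varepsilon<\beta$. Suppose that $|f|\le M$ on $(0,\varepsilon)$, that $\int_0^\infty|f|e^{-\mu_1\tau}d\tau<\infty$, and that $\int_0^\infty fe^{-\mu_l\tau}d\tau=0$ for $1\le l\le r$. Let $N=\sigma(f;\varepsilon)<\infty$, with sign change points $\infty=\tau_0>\dots>\tau_N$. Suppose that*
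$$Q(\tau)=1+\sum_{m=2}^{r+1}q_me^{-\lambda_m\tau}$$
*has zeros $\zeta_0>\dots>\zeta_N$ with*
$$\zeta_k\ge\min(\tau_k,\beta)\qquad(0\le k\le N).\tag{6}$$
*Let $\overline P=P_Z$ for $Z=\{\tau_k:\tau_k>\beta/2\}$, scaled so that $\max_{[0,\infty]}|\overline P|=1$. Then*
$$\int_\beta^\infty|f\overline P|\,d\tau\le CM\int_0^\varepsilon|Q|\,d\tau,$$
*where $C$ depends only on $\beta$ and $(\mu_l)$.*

*Proof.* **Step 1: completing the set of zeros.** Among all sums of the same form as $Q$ that vanish at $\zeta_0,\dots,\zeta_N$, let $R$ minimize $\int_0^\varepsilon|R|$. By (6), every $\zeta_k$ exceeds $\varepsilon$.

Suppose $R$ changes sign at only $j<r-N-1$ points of $(0,\varepsilon)$. Using the exponents $\lambda_1,\dots,\lambda_{j+N+3}$, form a sum $H$ whose zeros are these $j$ points, the $\zeta_k$ and $\infty$. Choose its sign so that $HR\ge0$ on $(0,\varepsilon)$. Then $R-\theta H$ is admissible, and $\int_0^\varepsilon|R-\theta H|$ has derivative $-\int_0^\varepsilon|H|<0$ at $\theta=0$. This contradicts minimality.

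Thus $R$ has $r$ zeros: the $\zeta_k$ and a set $T\subset(0,\varepsilon)$.

**Step 2: lowering the exponents.** There is $R_1\in V_r$ with the same zeros, $R_1(\infty)=1$ and $|R_1|\le|R|$. This is Smith's improvement theorem [11], whose short proof we include.

Replace $\lambda_{l+1}$ by $\mu_l$ for $l=1,\dots,r$ in turn, keeping the zeros and the constant term. Let $U$ and $U^*$ be the sums before and after a nontrivial replacement. Both have alternating coefficients. The difference $U-U^*$ has $r+1$ positive exponents and $r$ real zeros, so its coefficients also alternate. Its $l$th coefficient is minus that of $e^{-\mu_l\tau}$ in $U^*$, and so has sign $(-1)^{l-1}$. Its first coefficient is therefore positive. It follows that $U-U^*$ has the sign of $U^*$ on the real line, so $|U^*|\le|U|$.

**Step 3: moving zeros toward the present.** Put $z_k=\min(\tau_k,\zeta_k)>\varepsilon$. Replace $\zeta_k$ by $z_k$ in the order $k=N,\dots,0$. The zeros remain distinct. Apply Lemma 11(i) to each move, with $s=\infty$ and $t\in(0,\varepsilon)\setminus T$. The resulting $R_2\in V_r$, scaled so that $R_2(\infty)=1$, satisfies $|R_2|\le|R|$ on $(0,\varepsilon)$.

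**Step 4: moving zeros toward the past.** By (5), there is $s\in(\beta/2,\beta)$ with $|R_2(s)|\ge1/C$. If $z_k\ne\tau_k$, then (6) gives $s<\beta\le z_k<\tau_k$. Replace $z_k$ by $\tau_k$ in the order $k=0,\dots,N$, and apply Lemma 11(ii). We obtain $P\in V_r$, with zero set $\{\tau_0,\dots,\tau_N\}\cup T$, such that
$$|P(s)|=1,\qquad |P|\le C|R|\ \text{ on }(0,\varepsilon).$$

**Step 5: conclusion.** Remove from $P$, one at a time, the zeros that are at most $\beta/2$. For $v>\beta$ with $P(v)\ne0$, the last assertion of Lemma 11 gives $|P(s)/P(v)|\le|\overline P(s)/\overline P(v)|$. Hence $|\overline P|\le|P|$ on $(\beta,\infty)$.

Since $P(\infty)=0$, the sum $P$ has no constant term, and so $\int_0^\infty fP=0$. Moreover, $fP$ has one sign on $(\varepsilon,\infty)$. Therefore
$$\int_\beta^\infty|f\overline P|\le\int_\varepsilon^\infty|fP|=\Big|\int_0^\varepsilon fP\Big|\le CM\int_0^\varepsilon|R|\le CM\int_0^\varepsilon|Q| .\qquad∎$$

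The sums $Q$ will come from a theta function. For $0\le a\le\pi$ and $\tau>0$, define
$$\vartheta_a(\tau)=\sum_{m\ge1}(-1)^{m-1}\sinh\big((m-\tfrac12)a\big)\,e^{-\lambda_m\tau}.$$
Note that $\lambda_m+\frac18=\frac12(m-\frac12)^2$. Poisson summation of $e^{(a+i\pi)x-\tau x^2/2}$ over $x\in\mathbb Z+\frac12$ gives Jacobi's transformation
$$\vartheta_a(\tau)=\sum_{j\ge0}(-1)^jA_j(a,\tau)\sin\frac{(2j+1)\pi a}{\tau},\tag{7}$$
where
$$A_j(a,\tau)=\sqrt{\frac{2\pi}\tau}\,\exp\Big(\frac\tau8+\frac{a^2-(2j+1)^2\pi^2}{2\tau}\Big).$$
For an integer $k\ge0$ and $\tau=a/(k+\frac12)$, the $j$th sine equals $(-1)^{j+k}$. Thus
$$(-1)^k\vartheta_a(\tau)=\sum_{j\ge0}A_j(a,\tau)\qquad\text{at }\tau=\frac a{k+1/2}.\tag{8}$$

**Proof of Theorem 2.** Suppose that $\sigma(f;\varepsilon)\le\pi/\varepsilon-\kappa$ for all small $\varepsilon$, where $\kappa>7/8$. Letting $\varepsilon\uparrow\tau_k$ shows that $\tau_k\le\pi/(k+\kappa)$ for all but finitely many sign change points. Choose $0<\alpha<\frac12$ with $1-\alpha/4<\kappa$, and set
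$$\Phi(\tau)=\int_0^\pi x^{-1-\alpha}\big(\vartheta_\pi(\tau)-\vartheta_{\pi-x}(\tau)\big)\,dx .$$
This is a series in the functions $e^{-\lambda_m\tau}$, $m\ge1$, with coefficients $O(me^{\pi m})$ and constant term $\Phi(\infty)>0$.

Each $A_j$ increases with $a$. By (7) and (8), at $\tau=\pi/(k+\frac12)$ we have $|\vartheta_a(\tau)|<(-1)^k\vartheta_\pi(\tau)$ for all $a<\pi$. So $\Phi$ has sign $(-1)^k$ there. For every $k\ge0$ we can therefore choose a zero $\zeta_k$ of $\Phi$ with
$$k+\tfrac12<\pi/\zeta_k<k+\tfrac32 .$$

Next put $u=\pi/\tau$ and let $u\to\infty$. The sum of the terms $j\ge1$ in (7), and its derivative in $a$, are exponentially small in $u$, uniformly in $a$. With $x=v/u$, the term $j=0$ contributes to $\Phi$ the quantity
$$\sqrt2\,e^{\tau/8}u^{1/2+\alpha}\operatorname{Im}\Big[e^{i\pi u}\int_0^{\pi u}v^{-1-\alpha}\big(1-e^{-(1+i)v+v^2/(2\pi u)}\big)\,dv\Big].$$
The integrand is bounded by $2v^{-1-\alpha}\min(v,1)$, so the integral tends to $\alpha^{-1}\Gamma(1-\alpha)(1+i)^\alpha$. Hence, with $C_\alpha>0$,
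$$\Phi(\pi/u)=C_\alpha u^{1/2+\alpha}\big[\sin\pi(u+\alpha/4)+o(1)\big].$$
Since $\alpha<\frac12$, the function $\Phi$ is integrable near $\tau=0$. Also $\pi/\zeta_k=k+1-\alpha/4+o(1)$, so $\zeta_k\ge\tau_k$ with finitely many exceptions. Consequently, for every sufficiently small $\beta$, (6) holds for all $k$.

Fix such a $\beta$, take $\varepsilon<\beta/2$, and put $N=\sigma(f;\varepsilon)$. As $h\downarrow0$, the translate $\Phi(\cdot+h)$ tends to $\Phi$ pointwise and in $L^1(0,\varepsilon)$. Its series converges uniformly on $[0,\infty]$. Thus $\Phi/\Phi(\infty)$ is a limit, in both senses, of finite sums with constant term $1$.

From each such sum, subtract the combination of $e^{-\lambda_2\tau},\dots,e^{-\lambda_{N+2}\tau}$ that has the same values at $\zeta_0,\dots,\zeta_N$. These corrections tend to zero uniformly on $[0,\infty]$. Applying Lemma 12 to the corrected sums and passing to the limit gives
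$$\int_\beta^\infty|f\overline P|\le\frac{CM}{\Phi(\infty)}\int_0^\varepsilon|\Phi|,$$
where $M$ bounds $|f|$ near $0$. Neither $\overline P$ nor $C$ depends on $\varepsilon$. Letting $\varepsilon\downarrow0$ shows that $f=0$ a.e. on $(\beta,\infty)$. Finally, $\beta$ can be arbitrarily small. ∎

For the counterexamples, we extend the calculation of [8]. For $|\arg b|\le\pi/4$, put
$$E_b(\tau)=\tau^{-1/2}e^{-\tau/8}e^{-b^2/(2\tau)} .$$
Then $|E_b(\tau)|\le\tau^{-1/2}e^{-\tau/8}$, and
$$\int_0^\infty E_b(\tau)e^{-\lambda_m\tau}\,d\tau=\frac{\sqrt{2\pi}}{m-1/2}\,e^{-b(m-1/2)}\qquad(m\ge1).\tag{9}$$
This is a standard transform for $b>0$. It extends to the closed sector by analyticity and dominated convergence.

**Proof of Lemma 10.** We have $\phi=\operatorname{Re}E_{\pi(1+i)}$, so (9) gives $\int_0^\infty\phi e^{-\lambda_m\tau}d\tau=0$ for all $m\ge1$. The case $m=1$ says that $g(\infty)=0$. Integration by parts gives the stated orthogonality of $g$.

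A change of variable gives
$$G(u)=\int_u^\infty h(v)\cos(\pi v)\,dv,\qquad h(v)=\sqrt\pi\,v^{-3/2}e^{-\pi/(8v)} .$$
On $[1,\infty)$ we have $(\log h)'<0<(\log h)''$, so $-h'$ is positive and strictly decreasing. Integrating by parts,
$$G(u)=-\frac{h(u)}\pi\sin\pi u+\frac1\pi\int_u^\infty(-h'(v))\sin(\pi v)\,dv .\tag{10}$$
Hence $(-1)^kG(k)>0$ for $k\ge1$.

Since $G'(u)=-h(u)\cos\pi u$, the function $(-1)^kG$ has negative derivative on $(k-\frac12,k+\frac12)$. It is therefore positive on $[k-\frac12,k]$. Applying this also to $k+1$ shows that $G$ has exactly one zero in $(k,k+\frac12)$, and that this zero is simple. On $(0,\frac12]$, the function $G$ decreases from $G(0+)=0$. ∎

**Proof of Theorem 3.** Part (a) follows from Lemma 1 and Theorem 2 with $\mu_l=\lambda_{l+1}$.

For (b), call a function *invisible* if it is orthogonal to $e^{-\lambda_m\tau}$ for all $m\ge2$. We add an invisible function to $g$ so that the zeros of $G$ move from near $k$ to near $k+7/8$.

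*Available waveforms.* For odd $j\ge1$, put $b_j=\pi\sqrt j\,(1+i)$ and
$$\Psi_j=\int_0^1y^{-1/2}\big(E_{b_j+y}+E_{b_j+y-2\pi i}\big)\,dy .$$
By (9), the real and imaginary parts of $\Psi_j$ are invisible. At $\tau=\pi/u$, the first summand contributes
$$\pi^{-1/2}e^{-\pi/(8u)}e^{-ij\pi u}\int_0^uv^{-1/2}e^{-\sqrt j(1+i)v-v^2/(2\pi u)}\,dv .$$
As $u\to\infty$, this equals $(2j)^{-1/4}e^{-i\pi/8}e^{-ij\pi u}$ plus an error that tends to zero together with its derivative. For $j=1$, the second summand is the complex conjugate of the first. For $j\ge3$, it is exponentially small together with its derivative, because $|\sqrt j-2|<\sqrt j$.

Thus the first harmonic is confined to multiples of $\cos\pi(u+\frac18)$, while the higher odd harmonics are free. Let $W$ be any real trigonometric polynomial with
$$W(u+1)=-W(u),\qquad\int_0^1W(u)\sin\pi(u+\tfrac18)\,du=0.\tag{11}$$
Then there is a smooth, bounded, real invisible function $\psi$, with $|\psi(\tau)|\le C\tau^{-1/2}e^{-\tau/8}$, such that $\psi(\pi/u)-W(u)$ and its derivative tend to zero as $u\to\infty$.

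*Choice of waveform.* Fix $\kappa_1$ with $\max(\kappa,\frac38)<\kappa_1<\frac78$. For the function $\sin\pi(\kappa_1-u)$, the integral in (11) equals $-\frac12\cos\pi(\kappa_1+\frac18)>0$. The interval $(\kappa_1-1,-\frac18)$ is nonempty, and $\sin\pi(u+\frac18)<0$ on it. Add a suitable smooth nonnegative bump supported there, extended antiperiodically. This gives a smooth function $W_1$ satisfying (11).

Put $W_0(u)=-\sin\pi u$ and $W_t=(1-t)W_0+tW_1$ for $0\le t\le1$. On $(\kappa_1-1,0)$, each $W_t$ is positive. On $[0,\kappa_1]$, it is a nonzero sinusoid with $W_t(0)\ge0\ge W_t(\kappa_1)$. So $W_t$ has exactly one zero, simple and interior, in each window
$$\Omega_k=\Big[k+\frac{\kappa_1-1}2,\ k+\frac{\kappa_1+1}2\Big].$$
By compactness in $t$, there is $d>0$ such that any function within $C^1$-distance $2d$ of some $W_t$ on a window has exactly one zero there.

Let $W$ be a Fourier partial sum of $W_1$, within $C^1$-distance $d$ of $W_1$, whose zero $\kappa'$ in $\Omega_0$ exceeds $\kappa$. It satisfies (11). Let $\psi$ be the corresponding invisible function.

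*Counting zeros.* Let $f=g+\theta\psi$ with $\theta>0$. The last term in (10) is $O(|h'(u)|)=o(h(u))$. Hence there is $k_0$, independent of $\theta$, such that on every $\Omega_k$ with $k\ge k_0$, the functions $\pi G/h(k)$ and $\psi(\pi/u)$ are within $C^1$-distance $d$ of $W_0$ and $W$, respectively. On such a window, $f(\pi/u)$ is a positive multiple of a convex combination of these two functions. It therefore has exactly one zero $u_k$ there. Since $G(u)\to0$, we have $u_k-k\to\kappa'$.

To the left of $\Omega_{k_0}$, the function $G$ has exactly $k_0-1$ zeros, all simple, and it does not vanish at the left endpoint of $\Omega_{k_0}$. As $\tau\to\infty$,
$$g(\tau)=-\int_\tau^\infty\phi\sim-8\tau^{-1/2}e^{-\tau/8},$$
so $\psi=O(|g|)$ there. For small $\theta$, it follows that $f(\pi/u)$ also has exactly $k_0-1$ zeros to the left of $\Omega_{k_0}$.

Thus $u_k$ is the $k$th zero of $f(\pi/u)$, and
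$$\limsup_{\varepsilon\downarrow0}\,[\sigma(f;\varepsilon)-\pi/\varepsilon]\le\lim_{k\to\infty}(k-u_k)=-\kappa'<-\kappa .$$
Take $\widetilde\eta_1=1+f/(2\sup|f|)$ and apply Lemma 1. ∎

**Proof of Theorem 4 and Corollary 5.** Rescaling preserves both $\mathcal F$ and $K_\eta$, so we may assume $\widehat\eta_i=\widetilde\eta_i$. The change points of the two histories cut $(\varepsilon,\infty)$ into at most $K_{\eta_1}(\varepsilon)+K_{\eta_2}(\varepsilon)-1$ intervals. As in [2], Lemma 2, the difference has at most $\mathscr S(\mathcal F)$ sign changes on each. For small $\varepsilon$, (3) gives
$$\sigma(\widehat\eta_1-\widehat\eta_2;\varepsilon)\le\big(K_{\eta_1}(\varepsilon)+K_{\eta_2}(\varepsilon)-1\big)\big(1+\mathscr S(\mathcal F)\big)-1\le\frac\pi\varepsilon-1 .$$
Theorem 3(a) now applies. The corollary follows from (2). ∎

**Proof of Theorem 6.** Take $\mu_l=\lambda_{l+1}$ and put $x_k=\pi/(k-\frac12)$ for $k\ge1$. The function $\phi$ is orthogonal to every $V_r$. It is positive beyond $x_1=2\pi$ and has sign $(-1)^k$ inside $I_k=[x_{k+1},x_k]$.

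For $r\ge1$, maximize $P(\infty)$ over $P\in V_r$ subject to
$$(-1)^{k-1}P\le1\ \text{ on }I_k\quad(1\le k\le r),\qquad |P|\le1\ \text{ on }[0,x_{r+1}].$$
The feasible set is compact and $P=0$ is strictly feasible. At a maximizer $P$, the Kuhn–Tucker conditions and Carathéodory's theorem express evaluation at $\infty$ as a positive combination of at most $r+1$ active constraints. Evaluations at any $r+1$ distinct points are linearly independent, so exactly $r+1$ constraints occur. Thus there are points $2\pi\ge s_1>\dots>s_{r+1}\ge0$ and nonzero weights $w_i$ with
$$H(\infty)=\sum_iw_iH(s_i)\quad(H\in V_r),\qquad P(s_i)=\operatorname{sgn}w_i .\tag{12}$$
Choosing $H$ to vanish at all the $s_j$ except $s_i$ shows that $\operatorname{sgn}w_i=(-1)^{i-1}$.

We claim that $s_i\le x_i$. This is clear if $s_i\le x_{r+1}$. Otherwise, the constraints active at $s_1,\dots,s_i$ belong to intervals $I_k$. Their signs alternate, so their indices $k$ strictly increase. The last index is at least $i$, which proves the claim.

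Next we bound the weights. The sum $P$ has $r$ zeros below $s_1$, and by Rolle's theorem all zeros of $P'$ lie between them. So $P$ is positive and increasing on $[2\pi,\infty)$. The constraints give
$$P(4\pi)\int_{4\pi}^\infty\phi\le\int_{2\pi}^\infty P\phi=-\int_0^{2\pi}P\phi\le\int_0^\infty|\phi| .$$
By (5) with $J=[2\pi,4\pi]$, the quantity $\sum_i|w_i|=P(\infty)$ is bounded independently of $r$.

Let $r\to\infty$ along a subsequence on which every $s_i$ converges and the measures $\sum_iw_i\delta_{s_i}$ converge weakly. The limit $\nu$ is a finite signed measure carried by $0$ and by points $y_1>y_2>\cdots$ with $y_i\le x_i$. By (12), it has total mass $1$, and $\int e^{-\lambda_m\tau}d\nu=0$ for all $m\ge2$.

Let $\nu_2$ be the part of $\nu$ on $y_2,y_4,\dots$, and let $\nu_1=\nu-\nu_2$. For $A$ larger than the total variation of $\nu$, define
$$\widetilde\eta_1(\tau)=A+\nu_1([0,\tau]),\qquad\widetilde\eta_2(\tau)=A-\nu_2([0,\tau]).$$
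The difference is $\nu([0,\tau])$. Its Laplace transform at $\lambda_m$ is $\lambda_m^{-1}\int e^{-\lambda_m\tau}d\nu=0$, so the histories have the same $c_m$ for all $m\ge2$. The difference equals $1$ for large $\tau$, so they are inequivalent.

Fewer than $\pi/\varepsilon+\frac12$ of the $y_i$ exceed $\varepsilon$, and they are assigned alternately to the two histories. Hence $K_{\eta_i}(\varepsilon)<1+\frac12(\pi/\varepsilon+\frac32)$. ∎

**Proof of Theorem 7.** Put $f=\widehat\eta_1-\widehat\eta_2$, so that $|f|\le M$. Fix $a<a_1<a_2<\pi$ and set
$$L=\frac{10a}{a_1-a},\qquad\varepsilon=\frac Ln,\qquad h=\frac{10}n .$$
Choose $k_0\ge1$ such that $a_2/(k+\frac32)\ge a_1/k$ and $a/k<\varepsilon_0$ for $k\ge k_0$. Put $\beta=\min(\delta,a/k_0)$. We may assume $2\varepsilon<\beta$, since smaller $n$ are covered by enlarging $C$. The hypothesis gives $N=\sigma(f;\varepsilon)\le a/\varepsilon$, and $\tau_k\le a/k$ for $k_0\le k\le N$.

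Let $Q_0(\tau)$ consist of the terms $m\le n$ of the series defining $\vartheta_{a_2}(\tau+h)$. For $m>n$ we have $\lambda_mh\ge5m$. So, for $\tau\ge0$,
$$|Q_0(\tau)-\vartheta_{a_2}(\tau+h)|\le\sum_{m>n}e^{(\pi-5)m}<e^{-n}.$$
If $\tau+h=a_2/(k+\frac12)$ with $\tau\ge0$, then (8) gives
$$(-1)^k\vartheta_{a_2}(\tau+h)\ge e^{-\pi^2/(2h)}>e^{-n/2}.$$
Thus $Q_0$ has sign $(-1)^k$ at such a point.

For $k_0\le k\le a/\varepsilon$ we have $h\le(a_1-a)/k$, and hence $a_2/(k+\frac32)-h\ge a/k$. It follows that $Q_0$ has decreasing zeros $\zeta_k>a/\max(k,k_0)$ for $0\le k\le a/\varepsilon$. These satisfy (6).

On $(0,\varepsilon)$ we have $\tau+h\le(L+10)/n$. Since $a_2<\pi$, (7) gives $|Q_0|\le C_1e^{-c_1n}$ there, for some $c_1>0$. Apply Lemmas 1 and 12 with $\mu_l=\lambda_{l+1}$, $r=n-1$ and $Q=Q_0/\sinh(a_2/2)$. We obtain
$$\int_\beta^\infty|f\overline P|\le C_2Me^{-c_1n}.$$

The sum $\overline P$ has at most $1+2a/\beta$ zeros. It is therefore a polynomial in $q=e^{-\tau}$ whose degree is bounded by some $d=d(a,\beta)$, and its maximum modulus on $[0,1]$ is $1$. By the classical Remez inequality ([3], Chapter 5), the set of $q\in[0,1]$ where $|\overline P|\le\theta$ has measure at most $4\theta^{1/d}$. Hence
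$$\int_\beta^\infty|f|e^{-\tau}d\tau\le C_2Me^{-c_1n}/\theta+4M\theta^{1/d}.$$
Take $\theta=e^{-c_1n/2}$. ∎

**Proof of Theorem 8.** We compare tangent hyperplanes, an idea familiar from the study of generic uniqueness for secant varieties [5].

Put $d=(p+1)K-1$. It suffices to treat $n=d+2$ and, after rescaling a competing model, to prove uniqueness given $\mathbf c=(c_2,\dots,c_n)\in\mathbb R^{d+1}$. Let $\Theta\subset\mathbb R^d$ be the open set of parameters for which all pieces have the form (4), $A+B\tau>0$ on each closed piece, and all jumps are nonzero. It contains the regular models, and $\mathbf c$ is smooth on it.

Fix $\theta\in\Theta$, with rescaled change points $s_1<\dots<s_{K-1}$. Let $w\ne0$ be orthogonal to the range of $D\mathbf c(\theta)$, and put $P=\sum_{m=2}^nw_me^{-\lambda_m\tau}$. Differentiating in $s_i$ gives $P(s_i)=0$, because the jump there is nonzero.

Now differentiate in the parameters of one piece, and write $x=A+B\tau$. On that piece, $P\widetilde\eta$ is orthogonal to $1$ and $1/x$, and also to $\log x$ when $p=3$. Each initial segment of $1,1/x,\log x$ is a Chebyshev system, so $P$ changes sign at least $p$ times inside the piece.

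This accounts for $pK+K-1=d$ zeros, the most that $P$ can have. Two conclusions follow.

- The point $s_i$ is the $(p+1)i$th smallest zero of $P$. Thus $w$ determines all change points.
- We have $w_n\ne0$. Thus the possible vectors $w$ span a line, and $\mathbf c$ is an immersion on $\Theta$.

Suppose $\theta,\theta'\in\Theta$ have the same image and the same normal line. Then they have the same change points. By (2), the difference of the rescaled histories has at most $pK-1$ sign changes. Its Laplace transform has $d+1$ zeros, so the difference vanishes by [2], Theorem 4.

At a pair with the same image and different normal lines, the map $(\theta,\theta')\mapsto\mathbf c(\theta)-\mathbf c(\theta')$ is a submersion. Such pairs form a manifold of dimension $2d-(d+1)=d-1$, whose projection to $\Theta$ is null.

Finally, a nonregular model has fewer pieces, a piece not of the form (4), or a zero jump. Each possibility removes a parameter. These models therefore lie in finitely many smooth families of dimension less than $d$, whose images under $\mathbf c$ have zero $d$-dimensional Hausdorff measure. An immersion is locally bi-Lipschitz, so the preimages of these sets in $\Theta$ are null. ∎

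**Proof of Theorem 9.** Apply Lemma 1 and Theorem 2 to $(\widehat\eta_1-\widehat\eta_2)(\tau/4)$, with
$$\mu_l=\lambda_{2l}/4=l(2l-1)/4\le\lambda_{l+1}.$$
This proves the first assertion. The piecewise version follows by the count in the proof of Theorem 4.

For the converse, let
$$\phi_2(\tau)=\operatorname{Re}\big[e^{i\pi/4}E_{\pi(1+i)/2}(\tau)\big]=\tau^{-1/2}e^{-\tau/8}\cos\Big(\frac{\pi^2}{4\tau}-\frac\pi4\Big).$$
By (9), its Laplace transform at $\lambda_m$ is a multiple of $\cos(\pi(m-1)/2)$, which vanishes for even $m$. The same holds for the bounded primitive $g_2(\tau)=\int_0^\tau\phi_2$.

The zeros of $\phi_2$ satisfy $\pi/(4\tau)=k-\frac14$ with $k\ge1$. By Rolle's theorem, $\sigma(g_2;\varepsilon)<\pi/(4\varepsilon)+\frac54$. Take $\widetilde\eta_1=1+g_2/(2\sup|g_2|)$ and $\widetilde\eta_2=1$. ∎

## 4. Discussion

The finiteness assumption in [2] can be replaced by a growth condition, and Theorem 3 determines that condition up to its endpoint. Two inequivalent locally bounded histories with the same expected spectra must have more than $\pi/\varepsilon-1$ crossings older than $\varepsilon$, for arbitrarily small $\varepsilon$. The rapid oscillation in the example of [8] is therefore a feature of every such example.

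Three questions about sharpness remain open here. We have not decided whether an upper limit of exactly $-7/8$ forces equivalence. For the folded SFS, the additive constant is located only between $-7/8$ and $5/4$. The bounds on the number of pieces in Corollary 5 are shown to be nearly optimal only for constant pieces.

Theorem 8 does not cover nonregular models, such as histories that are continuous at a change point. For these, the bounds of [2] still apply. Finally, all our results concern exact expected spectra. They do not remove the statistical limits that arise when only finitely many sites are observed [1, 13].
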